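\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newcommand{\pref}{\succ}
\newcommand{\wpref}{\succeq}

\begin{document}

\title{Truthful Forking: \\ A Short Proof via Blocking Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A community that is divided between two alternatives may split in two.
Abramowitz, Elkind, Grossi, Shapiro and Talmon gave a rule that computes a
stable split when agents prefer larger communities. Their main theorem says
that this rule is group-strategyproof over the profiles with a unique stable
assignment. We give a short, self-contained proof. One chain of three
comparisons yields both the stability of the rule and its resistance to
manipulation. The proof applies to every stable rule over the same domain,
and the misreported profile may have any number of stable assignments.
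\end{abstract}

\section{Introduction}

When the members of a party or of a software project cannot agree, some of
them may walk out and continue on their own. A voting rule can take this into
account by asking each agent how she trades off the alternative she gets
against the number of agents who share it. The rule should return an outcome
from which no group wants to walk out, and no group should gain by lying to it.

Abramowitz et al.~\cite{forking} studied this problem for two alternatives and
agents who prefer larger communities. Their main result, Theorem~4, states that
their Algorithm~1 is group-strategyproof over the profiles that admit exactly
one stable assignment. We derive it from a simple fact about such profiles:
every other assignment can be blocked by agents who all prefer the stable one.
These agents have no reason to join a manipulation that leads to the other
assignment. They therefore report truthfully, and a stable rule must respect
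their objection.

\subsubsection*{Related Work}

The closest work is the original proof, which is the only one we know of. We
also borrow a method from matching theory.

\subsubsection*{Forking}
The proof in~\cite{forking} first establishes that the algorithm is stable. It
then examines how a false report changes the run. For an agent who is assigned
to $B$, it rules out a better outcome at $B$ and a better outcome at $A$ by
separate arguments. Agents assigned to $A$ are treated through the mirror-image
algorithm, and a further argument sketches the extension to coalitions.

We keep the process of moving agents in batches, and the idea of looking at the
earliest relevant batch, which is also familiar from cost
sharing~\cite{moulin}. However, we never examine the run on the false profile,
and use only that its outcome is stable. This removes the case analysis and the
passage from individuals to coalitions. It also covers two situations that the
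original argument does not discuss: the coalition may have members on both
sides, and the algorithm may disagree with its mirror image on the false
profile. The existence of stable assignments is not new either. Apart
from~\cite{forking}, see~\cite{klw} on strong equilibria in games with two
alternatives and positive externalities, and~\cite{huang} for a related
matching model.

\subsubsection*{Blocking lemmas and cores}
Refuting a manipulation by finding a blocking coalition of truthful agents is a
classical method. It underlies the use of Hwang's blocking lemma for stable
marriage~\cite{galesotomayor,dgs} and Demange's work on nonmanipulable
cores~\cite{demange}. S\"onmez~\cite{sonmez} and Takamiya~\cite{takamiya}
relate strategyproofness to cores that are essentially single-valued throughout
a domain. Our part is to identify the blocking lemma for forking. None of the
cited results is used in our proofs.

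\subsubsection*{Outline and Contributions}

Section~\ref{sec:model} fixes the model. The proof occupies
Sections~\ref{sec:stability} and~\ref{sec:sp}. Section~\ref{sec:many}, which the
proof does not need, discusses the uniqueness assumption, and
Section~\ref{sec:conclusions} concludes. For two alternatives and monotonic
preferences, we show the following.
\begin{itemize}
\item A single lemma (Lemma~\ref{lem:block}) implies that the algorithm
of~\cite{forking} is stable, and that every stable rule is group-strategyproof
over the profiles with a unique stable assignment (Theorem~\ref{thm:main}).
\item These are exactly the profiles at which no stable rule can be manipulated
(Proposition~\ref{prop:converse}). A particular stable rule can nevertheless be
group-strategyproof over a larger domain (Example~\ref{ex:larger}), contrary to
Theorem~3 of~\cite{forking} as stated.
\end{itemize}

\section{Formal Model}\label{sec:model}

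\subsubsection*{Setting}
We use the model of~\cite{forking}. Each agent in $V=\{v_1,\dots,v_n\}$ is to be
placed at one of two alternatives, $A$ and $B$.

\subsubsection*{Agent Preferences}
Agent $v_i$ has a strict total order $\pref_i$ on the pairs $(S,j)$ with
$S\in\{A,B\}$ and $1\le j\le n$. The pair $(S,j)$ stands for being one of
exactly $j$ agents at $S$. All orders, true or reported, are \emph{monotonic}:
$(S,j)\pref_i(S,k)$ whenever $j>k$. A \emph{profile} $P$ lists one order for
each agent.

\subsubsection*{Assignments}
We identify an \emph{assignment} with the set $X\subseteq V$ of agents that it
places at $B$. It gives $v_i$ the pair $(B,|X|)$ if $v_i\in X$, and the pair
$(A,n-|X|)$ otherwise. We write $X\pref_i Y$ if $v_i$ prefers her pair in $X$ to
her pair in $Y$, and $X\wpref_i Y$ if, in addition, the two pairs are allowed to
be equal. By monotonicity, whenever $X\subseteq Y$,
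\begin{equation}\label{eq:M}
Y\wpref_i X \ \text{ for all } v_i\in X,
\qquad
X\wpref_i Y \ \text{ for all } v_i\notin Y. \tag{M}
\end{equation}
A \emph{rule} $R$ maps each profile to an assignment.

\section{Stability}\label{sec:stability}

\begin{definition}[Stability]
An assignment $Y\ne X$ \emph{blocks} $X$ if $Y\pref_i X$ for every agent $v_i$
whom $X$ and $Y$ place at different alternatives. An assignment is
\emph{stable} if nothing blocks it. A rule is \emph{stable} if its output is
stable for every profile.
\end{definition}

\subsection{Moving Agents to $B$}

Start with everyone at $A$, and let groups move to $B$ for as long as some group
gains by doing so. Formally, a \emph{migration} is a chain
\[
\emptyset=X_0\subsetneq X_1\subsetneq\dots\subsetneq X_m \qquad (m\ge 0)
\]
in which each $X_{t+1}$ blocks $X_t$, and no superset of $X_m$ blocks $X_m$.
Since $V$ is finite, every profile has a migration.

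Algorithm~\ref{alg} is Algorithm~1 of~\cite{forking} in our
notation.\footnote{The pseudocode in~\cite{forking} draws the movers from all of
$V$, whereas the accompanying proof draws them from the agents still at $A$. We
follow the proof, since the literal pseudocode need not terminate.}
Its run is a migration. Indeed, $X\cup W_k$ blocks $X$, by monotonicity and
$|W_k|\ge k$. Moreover, if a superset of $X$ with $j$ additional agents blocks
$X$, then these agents lie in $W_j$, so the algorithm does not stop at $X$.

\begin{algorithm}[t]
\caption{The assignment rule of Abramowitz et al.}
\label{alg}
\begin{algorithmic}
\STATE $X\gets\emptyset$
\LOOP
  \STATE $W_j\gets\{v_i\notin X:(B,|X|+j)\pref_i(A,n-|X|)\}$
         for $1\le j\le n-|X|$
  \IF{no $j$ satisfies $|W_j|\ge j$}
    \STATE return $X$
  \ENDIF
  \STATE $X\gets X\cup W_k$, where $k$ is the largest $j$ with $|W_j|\ge j$
\ENDLOOP
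\end{algorithmic}
\end{algorithm}

\subsection{A Blocking Lemma}

\begin{lemma}\label{lem:block}
Let a migration end at $F$, and let $G$ be an assignment with
$F\not\subseteq G$. Then there is a nonempty set $Z\subseteq F\setminus G$ whose
members all prefer both $G\cup Z$ and $F$ to $G$.
\end{lemma}

\begin{proof}
The migration starts inside $G$ and does not end inside $G$, so some step has
$X_t\subseteq G$ and $X_{t+1}\not\subseteq G$. Put $Z=X_{t+1}\setminus G$. Let
$v_i\in Z$, and let $Y$ be either $G\cup Z$ or $F$. Then $X_{t+1}\subseteq Y$,
and
\[
Y\ \wpref_i\ X_{t+1}\ \pref_i\ X_t\ \wpref_i\ G .
\]
The outer comparisons are~\eqref{eq:M}, and the middle one holds because $v_i$
moves in this step.
\qed\end{proof}

\begin{corollary}\label{cor:stable}
Every migration ends at a stable assignment. In particular,
Algorithm~\ref{alg} is a stable rule.
\end{corollary}

\begin{proof}
Let the migration end at $F$. No superset of $F$ blocks $F$, by definition. No
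other assignment $G$ does, because by Lemma~\ref{lem:block} some agent in
$F\setminus G$ prefers $F$ to $G$.
\qed\end{proof}

\section{Strategyproofness}\label{sec:sp}

\begin{definition}[Group-strategyproofness]
A nonempty set $U\subseteq V$ \emph{manipulates} a rule $R$ at a profile $P$ if,
for some profile $P'$ that agrees with $P$ outside $U$, every member of $U$
prefers $R(P')$ to $R(P)$ according to $P$. The rule is
\emph{group-strategyproof} over a set $D$ of profiles if no set manipulates it
at any $P\in D$.
\end{definition}

The reported profile $P'$ does not have to belong to $D$. We can now prove the
main theorem.

\begin{theorem}\label{thm:main}
Suppose that $F$ is the only stable assignment for $P$, and that $G\ne F$ is
stable for $P'$. Then some agent whose orders in $P$ and $P'$ differ prefers $F$
to $G$ according to $P$.

Consequently, every stable rule, and in particular Algorithm~\ref{alg}, is
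group-strategyproof over the profiles that admit a unique stable assignment.
\end{theorem}

\begin{proof}
Some agent is placed differently by $F$ and $G$. The first claim is symmetric in
$A$ and $B$, so we may name the alternatives so that $F$ places her at $B$. Thus
$F\not\subseteq G$. Take any migration for $P$. By Corollary~\ref{cor:stable}
and uniqueness it ends at $F$, so Lemma~\ref{lem:block} provides a set $Z$.
Under $P$, the assignment $G\cup Z$ blocks $G$. Under $P'$ it does not, so some
member of $Z$ has changed her order. Like every member of $Z$, she prefers $F$
to $G$ according to $P$.

For the second claim, take $F=R(P)$ and $G=R(P')$. Either $G=F$ and nobody
gains, or one of the agents who misreport is strictly worse off.
\qed\end{proof}

\begin{remark}
The proof also excludes coalitions in which some members gain and the others are
indifferent. Furthermore, Lemma~\ref{lem:block} and the deductions from it use
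only~\eqref{eq:M} and transitivity. They remain valid when each agent has an
arbitrary weak order on assignments that satisfies~\eqref{eq:M}, provided that
Algorithm~\ref{alg} is replaced by any rule that follows a migration. Agents may
thus care about who joins them, as long as a newcomer never makes them worse
off.
\end{remark}

\section{Forking with More than One Stable Assignment}\label{sec:many}

We return to the strict orders of Section~\ref{sec:model}. For a statement about
all stable rules, the domain in Theorem~\ref{thm:main} cannot be enlarged.

\begin{proposition}\label{prop:converse}
If $P$ admits two stable assignments, then some stable rule can be manipulated
at $P$ by a single agent.
\end{proposition}

\begin{proof}
Let $F\ne G$ be stable. As $F$ does not block $G$, some agent $v_i$ whom they
place differently prefers $G$ to $F$. By symmetry, assume that
$v_i\in G\setminus F$. Obtain $P'$ by letting her rank $(B,1)$ above $(A,n)$.
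Then $P'\ne P$, since otherwise $F\cup\{v_i\}$ would block $F$. An assignment
that blocks $G$ under $P'$ cannot move $v_i$, so it would also block $G$ under
$P$. Hence $G$ is stable for $P'$. Now take the rule that returns $F$ at $P$,
returns $G$ at $P'$, and follows Algorithm~\ref{alg} elsewhere.
\qed\end{proof}

Theorem~3 of~\cite{forking} asserts more, namely that no stable rule is
strategyproof over any domain containing such a profile. We do not reprove this
assertion, because it fails as stated.

\begin{example}\label{ex:larger}
Let $P$ be the following profile:
\begin{itemize}
\item $v_1: (A,3)\pref(A,2)\pref(B,3)\pref(A,1)\pref(B,2)\pref(B,1)$
\item $v_2: (A,3)\pref(B,3)\pref(A,2)\pref(B,2)\pref(A,1)\pref(B,1)$
\item $v_3: (B,3)\pref(A,3)\pref(A,2)\pref(B,2)\pref(A,1)\pref(B,1)$
\end{itemize}
Placing everyone at $A$ is stable: $v_1$ and $v_2$ get their first choice, and
$v_3$ will not leave alone. Placing everyone at $B$ is also stable: $v_3$ gets
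her first choice, $v_2$ will not leave without $v_3$, and $v_1$ will not leave
alone.

Algorithm~\ref{alg} places everyone at $A$. Only $v_3$ could gain, so a
manipulating set must be $\{v_3\}$, and she gains only if everyone ends up at
$B$. Whatever she reports, nobody else moves in the first round. If she moves,
the algorithm stops in the second round, because neither $v_1$ nor $v_2$ prefers
$(B,2)$ to $(A,2)$, and only $v_2$ prefers $(B,3)$ to $(A,2)$. Thus
Algorithm~\ref{alg} remains group-strategyproof when $P$ is added to the domain
of Theorem~\ref{thm:main}.
\end{example}

The example does not affect the observation in~\cite{forking}, made with two
agents, that no stable rule is strategyproof over all monotonic profiles.

\section{Conclusions and Future Work}\label{sec:conclusions}

With two alternatives and monotonic preferences, the first step at which a
migration leaves a given assignment supplies a coalition that blocks it. This
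shows that migrations end at stable assignments, and that no coalition can
profit from misreporting to a stable rule when the true profile has only one.
Example~\ref{ex:larger} suggests a question for further study: which domains are
maximal among those over which some stable rule is group-strategyproof?

\end{document}
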